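# The Minimax Generalization Error of Generative Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative data augmentation (GDA) enlarges a sample of size $m$ to size $N$ with a generator trained on that sample. Zheng, Wu and Li bounded the resulting generalization error of $\beta$-stable learners and left lower bounds open. We prove a lower bound that holds against every generator. For regular distribution classes, including binary Gaussian mixtures of any dimension $d\ge2$ and Hölder densities, *the best worst-case error is of order*

$$m^{-1/2}+\beta+\min\{\beta N/m,\ \tau_m\},$$

where $\tau_m$ is the minimax rate for learning the class in total variation. Thus no generator improves in order on the better of resampling the data and estimating its density. We also show that *outside regular classes, GDA can give a faster rate although no accurate generator exists*. On a long-tailed class it gains a power of $m$, and the optimal augmentation size is finite. On a second class, which cannot be learned at all, it gives rate $1/m$ to every learner with polynomially decaying stability.

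## 1 Introduction

Synthetic examples sometimes improve a classifier and sometimes damage it [1, 2]. Zheng, Wu and Li [1] analyzed this through algorithmic stability. Their bound adds the generator's total variation error to terms that vanish as the synthetic sample grows. Comparing it with the bound without augmentation, they proposed a criterion: GDA gives a faster rate if the generator's error is of smaller order than the unaugmented bound, and cannot if it is of at least that order.

The negative half of this criterion rests on a comparison of two upper bounds. A generator could be far from the true distribution in ways that no stable learner can exploit. This raises two questions.

- *What is the smallest generalization error that any generator can guarantee to stable learners?*
- *Does a faster rate require learning the distribution?*

Our first contribution is a lower bound against all generators (Theorem 3.1), together with an upper bound (Theorem 3.2). They match for *regular* classes, whose main property is that the total variation and Hellinger learning rates agree. For all sample sizes and all stability levels,

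$$\text{minimax error}\ \asymp\ \frac1{\sqrt m}+\beta+\min\Big\{\underbrace{\beta N/m}_{\text{resampling}},\ \underbrace{\tau_m}_{\text{density estimation}}\Big\}.$$

To our knowledge, this is the first lower bound for stable learners that captures the cost of augmentation for every generator. The proof draws two distributions from the posterior given the real data. No synthetic sample can fit both, and a stable Gibbs learner finds a hypothesis that exposes the mismatch. We apply the result to the binary Gaussian mixture model (bGMM) and to smooth densities.

Our second contribution shows that the criterion fails without regularity (Theorems 3.4 and 3.5). The table gives the picture for learners with stability $N^{-1/2}$ on $N$ examples. Their worst-case error without augmentation is of order $m^{-1/2}$.

| Class | Learning rate $\tau_m$ | Best error with GDA | Attained at |
|---|---|---|---|
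| Regular | $\gtrsim m^{-1/2}$ | $\asymp m^{-1/2}$ | $N=m$ |
| Long-tailed, $0<b<1/2$ | $\gtrsim m^{-b}$ | $m^{-(1+b)/2+o(1)}$ | $N=m^{1+b+o(1)}$ only |
| Documents | $1$ | $O(1/m)$ | $N=m^2$ |

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal P$ be a class of at least two distributions on a standard Borel space $\mathcal Z$. We assume that they have densities with respect to a probability measure $\lambda$, and we write $p,p'$ for the densities of $D,D'$. Put $Df=\int f\,dD$. The Hellinger distance is $H(D,D')=\|\sqrt p-\sqrt{p'}\|_{L^2(\lambda)}$, so $H^2/2\le d_{\rm TV}\le H$.

The minimax rates of $\mathcal P$ are

$$\tau_m=\inf_{\widehat D}\sup_{D\in\mathcal P}\mathbb E\,d_{\rm TV}(D,\widehat D),\qquad h_m^2=\inf_{\widehat D}\sup_{D\in\mathcal P}\mathbb E\,H^2(D,\widehat D),$$

where $\widehat D$ ranges over density estimators based on $m$ i.i.d. examples. They satisfy $h_m^2/2\le\tau_m\le h_m$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants, which are universal unless stated otherwise.

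### 2.2 Generative data augmentation

We use the model of [1], writing $m\ge2$ for its $m_S$ and $N\ge m$ for its $m_T$. A *generator* maps the real sample $S\sim D^m$ to a distribution $D_G(S)$, which need not have a density. The augmented sample $\widetilde S$ consists of $S$ and $N-m$ conditionally independent draws from $D_G(S)$.

All our upper bounds use such generators. All our lower bounds hold for every *augmentation procedure*, meaning every randomized map from $S\in\mathcal Z^m$ to $\widetilde S\in\mathcal Z^N$. A procedure may edit or discard real examples and may produce dependent outputs.

### 2.3 Generalization via algorithmic stability

A *learner* is an algorithm $\mathcal A$ together with a loss $\ell$ taking values in $[0,1]$. The loss of a randomized hypothesis is its expected loss.

**Definition 2.1 (Uniform stability [3]).** A learner is $\beta$-stable if $|\ell(\mathcal A(T),z)-\ell(\mathcal A(T'),z)|\le\beta$ for all $z$ and all $T,T'\in\mathcal Z^N$ that differ in one entry.

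As in [1], we study

$$\textit{Gen-error}=\mathbb E_{z\sim D}\,\ell(\mathcal A(\widetilde S),z)-\frac1N\sum_{z\in\widetilde S}\ell(\mathcal A(\widetilde S),z).$$

Without augmentation, $\mathbb E|\textit{Gen-error}|\lesssim\beta+m^{-1/2}$ [4]. With augmentation, Theorem 3.1 of [1] gives, at fixed confidence,

$$|\textit{Gen-error}|\lesssim\frac{N-m}{N}\,d_{\rm TV}(D,D_G(S))+\frac1{\sqrt N}+\beta\log N+\frac mN\big(\beta\sqrt{N-m}+\mathcal T\log m\big).\tag{1}$$

Here $\mathcal T$ is the total variation change in the law of the synthetic sample when one real example is replaced.

To measure how far such a bound can be improved, define, for $\beta\in(0,1]$,

$$\mathcal E(m,N,\beta)=\inf_{\text{generators}}\ \sup_{D\in\mathcal P}\ \sup_{\beta\text{-stable learners}}\mathbb E\,|\textit{Gen-error}|.$$

## 3 Main theoretical results

### 3.1 General lower and upper bounds

**Assumption 3.1.** The class $\mathcal P$ is totally bounded in total variation. For some $B\ge1$, $d_{\rm KL}(D\|D')\le B\,H^2(D,D')$ for all $D,D'\in\mathcal P$.

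If all likelihood ratios are at most $L$, the inequality holds with $B=(1+\sqrt L)^2$, because $d_{\rm KL}\le\chi^2\le(1+\sqrt L)^2H^2$.

**Theorem 3.1 (Lower bound for every generator, proof in Appendix A.1).** *Under Assumption 3.1,*

$$\mathcal E(m,N,\beta)\ \ge\ \min\Big\{\frac{\tau_m}4,\ \frac{\tau_m^2}{16Bh_m^2}\cdot\frac{\beta N}m\Big\}\ \ge\ \frac{\tau_m}{32B}\min\Big\{1,\frac{\beta N}m\Big\}.\tag{2}$$

**Theorem 3.2 (Upper bound, proof in Appendix A.2).** *For every class $\mathcal P$,*

$$\mathcal E(m,N,\beta)\lesssim\min\Big\{\frac1{\sqrt m}+\frac{\beta N}m,\ \ \frac1{\sqrt N}+\beta+h_{\lfloor m/2\rfloor}\Big\}.$$

The first expression is achieved by resampling $S$. The second is achieved by averaging the square root of a density estimator over half-samples.

Call $\mathcal P$ *regular* if it satisfies Assumption 3.1, contains an atomless distribution, and admits a constant $C_0$ such that, for all $m\ge2$:

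1. $h_{\lfloor m/2\rfloor}\le C_0\tau_m$.
2. Some $D_0,D_1\in\mathcal P$ satisfy $d_{\rm KL}(D_0\|D_1)\le1/(2m)$ and $d_{\rm TV}(D_0,D_1)\ge1/(C_0\sqrt m)$.

**Theorem 3.3 (Minimax error of GDA, proof in Appendix A.3).** *For a regular class, with constants depending only on $B$ and $C_0$,*

$$\mathcal E(m,N,\beta)\asymp\frac1{\sqrt m}+\beta+\min\Big\{\frac{\beta N}m,\ \tau_m\Big\}.\tag{3}$$

*If moreover $\beta_N\to0$ and $N\beta_N$ is nondecreasing, then*

$$\inf_{N\ge m}\mathcal E(m,N,\beta_N)\asymp\min\{\beta_m+m^{-1/2},\ \tau_m\}.\tag{4}$$

*In this case GDA improves the worst-case rate if and only if $\tau_m=o(\beta_m)$.*

*Remark.* **How far (1) can be improved.** On a regular class, a suitable generator removes the logarithm and the last term of (1). It also caps the divergence term at $\beta N/m+m^{-1/2}$. By (3), no further improvement in order is possible.

*Remark.* **Choice of the augmentation size.** Let $\beta_N=N^{-\alpha}$ with $0<\alpha\le1/2$, and suppose $\tau_m\ge m^{-\alpha}$. Then (3) is of order $\min\{m^{-\alpha}(N/m)^{1-\alpha},\tau_m\}$. Even the best generator makes the worst-case error grow polynomially in $N/m$ until it reaches $\tau_m$.

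*Remark.* **The hard learners.** The learners in Theorem 3.1 use exponential weights on a finite hypothesis set, possibly mixed with a coin toss. Their hypotheses and prior weights depend on $D$, but not on the generator. Any guarantee stated only in terms of stability and the range of the loss must cover them.

### 3.2 Theoretical results on bGMM

In the bGMM of [1], $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\mu,\sigma^2I_d)$, where $\mu$ is an unknown unit vector.

**Corollary 3.1 (Minimax error for bGMM, proof in Appendix A.3).** *For $d\ge2$, with constants depending only on $\sigma$,*

$$\mathcal E(m,N,\beta)\asymp\frac1{\sqrt m}+\beta+\min\Big\{\frac{\beta N}m,\ \sqrt{\frac dm},\ 1\Big\}.$$

*The last term is already forced by randomized linear classifiers under the 0–1 loss.*

*Remark.* **Gains in high dimension.** For one particular learner, [1] reports a constant-factor gain when $d$ is large. When $d\ge m$ and $N\beta_N$ is nondecreasing, Corollary 3.1 shows that a constant factor is the most any generator can gain in the worst case.

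### 3.3 Implications on deep generative models

**Corollary 3.2 (Smooth densities, proof in Appendix A.3).** *Let $\mathcal P$ consist of the densities on $[0,1]^d$ that are at least $1/2$ and have $s$-Hölder norm at most $2$. With constants depending only on $s$ and $d$,*

$$\mathcal E(m,N,\beta)\asymp\frac1{\sqrt m}+\beta+\min\Big\{\frac{\beta N}m,\ m^{-s/(2s+d)}\Big\}.$$

*Remark.* **Comparison with resampling.** The experiments in [1] suggest that diffusion models could give faster rates than GANs. Corollary 3.2 limits both. Whenever $\beta N/m\le m^{-s/(2s+d)}$, neither has a better worst-case order than duplicating training examples.

### 3.4 Faster rates without an accurate generator

**Long-tailed class.** Fix $b\in(0,1)$. Partition $[0,1)$ into intervals $I_j$ with lengths $p_j\propto j^{-1/(1-b)}$, $j\ge1$. For $v\in\{\pm1\}^{\mathbb N}$, the distribution $D_v$ draws $x$ uniformly. If $x\in I_j$, the label is $v_j$ with probability $3/4$ and $-v_j$ otherwise. This is a noisy variant of the subpopulation models in [5, 6].

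**Theorem 3.4 (A finite optimal augmentation size, proof in Appendix A.4).** *Put $\theta_m=(\log m/m)^b$. With constants depending only on $b$, the long-tailed class has $\tau_m\gtrsim m^{-b}$ and*

$$\beta+m^{-b}\min\Big\{1,\frac{\beta N}m\Big\}\ \lesssim\ \mathcal E(m,N,\beta)\ \lesssim\ \beta+\theta_m\frac{\beta N}m+\sqrt{\frac1N+\frac{\theta_m}m}.$$

*If $\beta_N=N^{-\alpha}$ with $b<\alpha\le1/2$, then*

$$\inf_{N\ge m}\mathcal E(m,N,\beta_N)=m^{-\alpha(1+b)+o(1)}.$$

*A sequence $N(m)$ attains this exponent if and only if $N=m^{1+b+o(1)}$.*

*Remark.* **The criterion can fail.** In this range, every generator has worst-case divergence $\gtrsim m^{-b}$, which is polynomially larger than the unaugmented error $m^{-\alpha}$. GDA nevertheless gains a power of $m$. So the second item of Corollary 3.1 in [1] does not extend from the bound (1) to the actual error.

*Remark.* **Sharpness of (2).** This class satisfies Assumption 3.1. It attains the last expression in (2), up to a factor $O((\log m)^b)$, whenever $N\ge m/\theta_m$ and $N^{-1/2}\le\beta\le m/N$.

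**Document class.** Set $n_0=1$ and $n_j=2^{4^j}n_{j-1}$. For an arbitrary distribution $\nu$ on $\mathbb N$, the distribution $D_\nu$ first draws a level $j\ge1$ with probability $2^{-j}$. It then outputs a document of $n_j$ i.i.d. tokens from $\nu$. The class consists of all $D_\nu$.

**Theorem 3.5 (A fast rate on an unlearnable class, proof in Appendix A.5).** *The document class has $\tau_m=1$ for every $m$. For $m\le N\le2^{m/4}$,*

$$\mathcal E(m,N,\beta)\lesssim\beta+\frac1{\sqrt N}+\frac1m.$$

*In particular, if $\beta_N\le N^{-\alpha}$ for some $\alpha>0$, polynomially many synthetic examples give error $O(1/m)$.*

*Remark.* **An assumption is needed in Theorem 3.1.** With $N=m^2$ and $\beta=1/m$, the quantity $\tau_m\min\{1,\beta N/m\}$ equals $1$, while the error is $O(1/m)$. The longest real document supplies many genuine shorter ones without revealing $\nu$.

## 4 Related work

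**Algorithmic stability theory.** For i.i.d. data, the bounds of [3, 4, 7] were recently made logarithm-free [8], and matching lower bounds appear in [9, 10]. These results concern $N=m$. Kua and Song [2] extend (1) to an upper bound on excess risk. Our Lemma A.2 adapts the second-moment arguments of [4, 7] to weighted, dependent samples. Stabilizing an estimator by averaging over subsamples is a known idea; see [11].

**Limits of synthetic data.** Sample amplification [12, 13] asks for an enlarged sample that fools every test, and [13] gives examples separating that task from learning. Its lower bounds use unrestricted tests, so they do not control the generalization error of stable learners. Dale, Rodu and Baiocchi [14] bound the Fisher information in synthetic data. Bi et al. [15] use posterior-based tests to bound the bias of generators under novelty or privacy constraints. Our generators are unconstrained and may have no bias.

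**Lower bound techniques.** The hypotheses in Theorem 3.1 are the Scheffé sets of minimum distance estimation [16]. Selecting an overfitted hypothesis stably by exponential weights resembles the monitor argument of [17, 4]. The information-theoretic view of Gibbs learners comes from [18, 19]. Fingerprinting [20] established the related principle that accurate outputs must correlate with their inputs. Our contribution is to combine posterior sampling with a Gibbs learner, reducing density estimation to generalization under arbitrary augmentation.

## 5 Conclusion

On regular classes, resampling and density estimation together attain the minimax error of GDA, and a faster rate requires an accurate generator. On long-tailed classes, generating the head and resampling the tail gives a faster rate than the divergence criterion permits.

**Limitations.** The results concern the expected absolute gap between training and test error, in the worst case over stable learners. They do not determine the test error of a particular algorithm or the dependence on a confidence level. The bounds for the long-tailed class leave a logarithmic gap in the optimal error.

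## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Let $\pi$ be a finitely supported prior on $\mathcal P$. Draw $D\sim\pi$ and $S\sim D^m$, and let $\pi_S$ be the posterior. Given $S$, draw $D'\sim\pi_S$ independently of $D$ and $\widetilde S$.

**Lemma A.1.** *Suppose all pairwise KL divergences on the support of $\pi$ are finite. For every $\beta>0$ there are $\beta$-stable learners $\mathcal A_D$ such that, for every augmentation procedure,*

$$\mathbb E[\textit{Gen-error}]\ge\frac12\,\mathbb E\,d_{\rm TV}(D,D')-\frac m{2\beta N}\,\mathbb E\,d_{\rm KL}(D\|D').$$

*On the left, the learner is $\mathcal A_D$ and the expectation includes $D\sim\pi$.*

*Proof.* **Hypotheses.** For each pair in the support, introduce a hypothesis with loss

$$\ell_{D,D'}(z)=\mathbf 1\{p(z)>p'(z)\}+\tfrac12\mathbf 1\{p(z)=p'(z)\}.$$

Its generalization gap on $T\in\mathcal Z^N$ is

$$g(D,D',T)=D\ell_{D,D'}-\frac1N\sum_{z\in T}\ell_{D,D'}(z).$$

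Since $\ell_{D,D'}+\ell_{D',D}=1$, every $T$ satisfies

$$g(D,D',T)+g(D',D,T)=D\ell_{D,D'}-D'\ell_{D,D'}=d_{\rm TV}(D,D').$$

Given $(S,\widetilde S)$, the distributions $D$ and $D'$ are i.i.d. Therefore

$$\mathbb E\,g(D,D',\widetilde S)=\tfrac12\,\mathbb E\,d_{\rm TV}(D,D').\tag{5}$$

**Learner.** Let $\kappa_D$ be the conditional law of $D'$ given $D$. On input $T$, the learner $\mathcal A_D$ outputs the randomized hypothesis

$$\rho_T(D')\propto\kappa_D(D')\exp\big(2\beta N\,g(D,D',T)\big).$$

This is exponential weights with learning rate $2\beta$ and prior weights proportional to $\kappa_D(D')\exp(2\beta N\,D\ell_{D,D'})$.

Replacing one example multiplies the weights by $e^{2\beta u(D')}$ for some $|u|\le1$. Interpolate with $e^{2\beta su}$, $s\in[0,1]$. The derivative of the expected loss at $z$ is $2\beta\operatorname{Cov}(\ell_{D,D'}(z),u(D'))$. The two standard deviations are at most $1/2$ and $1$, so $\mathcal A_D$ is $\beta$-stable.

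By the Gibbs variational principle, $\rho_T$ maximizes $\mathbb E_\rho g-d_{\rm KL}(\rho\|\kappa_D)/(2\beta N)$. Comparing it with $\rho=\pi_S$ gives

$$\textit{Gen-error}=\mathbb E_{\rho_{\widetilde S}}\,g\ \ge\ \mathbb E_{\pi_S}\,g-\frac{d_{\rm KL}(\pi_S\|\kappa_D)}{2\beta N}.\tag{6}$$

**Information cost.** Given $D$, draw $S'\sim D^m$ independently of everything else. Then $\kappa_D=\mathbb E[\pi_{S'}\mid D]$. By convexity,

$$\mathbb E\,d_{\rm KL}(\pi_S\|\kappa_D)\le\mathbb E\,d_{\rm KL}(\pi_S\|\pi_{S'})=\mathbb E\log\pi_S(D')-\mathbb E\log\pi_{S'}(D').$$

The pairs $(S,D')$ and $(S',D)$ have the same law. The first term on the right is therefore $\mathbb E\log\pi_{S'}(D)$, which is finite because $\pi$ has finite support. By Bayes' formula, the right side equals

$$\mathbb E\log\frac{\pi_{S'}(D)}{\pi_{S'}(D')}=\mathbb E\log\frac{\pi(D)}{\pi(D')}+\mathbb E\sum_{z\in S'}\log\frac{p(z)}{p'(z)}=m\,\mathbb E\,d_{\rm KL}(D\|D').$$

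The last step uses that $D$ and $D'$ have the same law, and that $S'\sim D^m$ given $(D,D')$. Take expectations in (6) and use (5). ∎

We now choose the prior. Take a finite $\varepsilon$-net of $\mathcal P$ in total variation. Moving $D$ by $\varepsilon$ changes the total variation risk of any estimator by at most $(m+1)\varepsilon$. So the minimax risk on the net is at least $\tau_m-(m+1)\varepsilon$.

The loss is convex in the estimator. The minimax theorem for a finite parameter set therefore gives a prior $\pi$ on the net with at least this Bayes risk. By Jensen's inequality,

$$\mathbb E\,d_{\rm TV}(D,D')\ge\mathbb E\,d_{\rm TV}\big(D,\mathbb E[D'\mid S]\big)\ge\tau_m-(m+1)\varepsilon.$$

The conditional mean minimizes squared error, so

$$\mathbb E\,d_{\rm KL}(D\|D')\le B\,\mathbb E\big\|\sqrt p-\sqrt{p'}\big\|^2=2B\,\mathbb E\big\|\sqrt p-\mathbb E[\sqrt p\mid S]\big\|^2\le2Bh_m^2.$$

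Apply Lemma A.1 with $\beta_*=4Bmh_m^2/(N\tau_m)$. It gives $\beta_*$-stable learners whose average error is at least $\tau_m/4-(m+1)\varepsilon/2$.

Use their output with probability $\min\{1,\beta/\beta_*\}$, and otherwise use a hypothesis of constant loss $1/2$. This multiplies both the stability and the error by $\min\{1,\beta/\beta_*\}$. Letting $\varepsilon\to0$ proves the first inequality in (2). The second follows from $h_m^2\le2\tau_m$. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.2.** *Let $Z=(Z_1,\dots,Z_n)$ have any joint law, and let $D_1,\dots,D_n$ be distributions. Obtain $Z^{(i)}$ by replacing $Z_i$ with an independent draw from $D_i$. Let $e_i$ be the Hellinger distance between the laws of $Z$ and $Z^{(i)}$.*

*Suppose $f(Z,z)\in[0,1]$ changes by at most $b_i$ when the $i$-th entry of $Z$ changes. For a probability vector $w$, put $\bar b=\sum_iw_ib_i$ and $\bar e=\sum_iw_ie_i$. Then*

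$$\Big\|\sum_iw_i\big(D_if(Z,\cdot)-f(Z,Z_i)\big)\Big\|_2\lesssim\|w\|_2+\bar b+\bar e+\Big(\sum_iw_ib_ie_i\Big)^{1/2}.$$

*Proof.* Call $F$ *$i$-centered* if integrating its $i$-th argument against $D_i$ gives zero. Then $\mathbb EF(Z^{(i)})=0$. Suppose also that $|F|\le U$, where $U$ does not depend on the $i$-th argument. Write $q,q'$ for densities of $Z,Z^{(i)}$ with respect to a common measure. Cauchy–Schwarz gives

$$|\mathbb EF(Z)|=\Big|\int F\,(\sqrt q-\sqrt{q'})(\sqrt q+\sqrt{q'})\Big|\le2e_i\|U(Z)\|_2.\tag{7}$$

Fix $z_0\in\mathcal Z$. Let $f^i$ be $f(Z,\cdot)$ with entry $i$ set to $z_0$, and let $f^{ij}$ have both entries $i,j$ set to $z_0$. Define

$$g_i=D_if^i-f^i(Z_i),\qquad g_i^j=D_if^{ij}-f^{ij}(Z_i),\qquad\Gamma=\sum_iw_ig_i.$$

The sum in the lemma differs from $\Gamma$ by at most $2\bar b$. Both $g_i$ and $g_i^j$ are $i$-centered and bounded by $1$. Also, $g_i^j$ does not depend on $Z_j$, and $|g_i-g_i^j|\le2b_j$. For $i\ne j$,

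$$g_ig_j=g_ig_j^i+g_i^j(g_j-g_j^i)+(g_i-g_i^j)(g_j-g_j^i).$$

The third term is at most $4b_ib_j$. The second is $j$-centered and bounded by $2b_i$, so its mean is at most $4b_ie_j$ by (7).

For the first term, put $\Gamma_i=\sum_{j\ne i}w_jg_j^i$. This does not depend on $Z_i$, and $|\Gamma_i-\Gamma|\le w_i+2b_i$. By (7),

$$\mathbb E[g_i\Gamma_i]\le2e_i(\|\Gamma\|_2+w_i+2b_i).$$

Summing and using $e_i\le\sqrt2$ gives

$$\|\Gamma\|_2^2\le4\|w\|_2^2+2\bar e\,\|\Gamma\|_2+4\sum_iw_ib_ie_i+4\bar b\,\bar e+4\bar b^2.$$

Solving this quadratic inequality proves the lemma. ∎

We will use one special case three times. Suppose a sample of size $N$ consists of independent points $Z_i\sim D_i$, with $Z_i$ repeated in $k_i$ fixed positions. Put $V=\sum_i(k_i/N)^2$. Lemma A.2 with $w_i=k_i/N$, $b_i=\beta k_i$ and $e_i=0$ gives

$$\mathbb E|\textit{Gen-error}|\lesssim\sqrt V+\beta NV+d_{\rm TV}\Big(D,\sum_i\frac{k_i}ND_i\Big).\tag{8}$$

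**Resampling.** Let $D_G(S)$ be the empirical distribution, and condition on the resampled indices. Each $k_i-1$ has law $\operatorname{Bin}(N-m,1/m)$, so $\mathbb EV\le1/m+1/N\le2/m$. By (8), the error is $\lesssim m^{-1/2}+\beta N/m$.

**Density estimation.** Put $k=\lfloor m/2\rfloor$ and fix $r>h_k$. Choose an estimator $\hat q$ on $k$ examples whose squared Hellinger risk is at most $r^2$ throughout $\mathcal P$. Let $u(S)\in L^2(\lambda)$ be the average of $\sqrt{\hat q}$ over all ordered $k$-tuples of distinct indices of $S$. Then $u\ge0$, $\|u\|\le1$ and $\mathbb E\|u-\sqrt p\|^2\le r^2$.

Consider the orthogonal Hoeffding decomposition of the symmetrization of $\sqrt{\hat q}$. Let $s_j^2$ be the mean squared norm of a component of order $j$. Its variance is $\sum_{j\ge1}\binom kjs_j^2\le r^2$. In $u$, each component of order $j$ has coefficient $\binom kj/\binom mj\le2^{-j}$. Write $S^i$ for $S$ with entry $i$ independently redrawn. Then

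$$\sum_{i=1}^m\mathbb E\|u(S)-u(S^i)\|^2=2\sum_{j=1}^kj\frac{\binom kj^2}{\binom mj}s_j^2\le2\sum_{j=1}^kj2^{-j}\binom kjs_j^2\le r^2.$$

Let $D_G(S)$ have density $\psi(u(S))^2$, where

$$\psi(u)=\frac{u+(1-\|u\|)\mathbf 1}{\|u+(1-\|u\|)\mathbf 1\|}.$$

For $u\ge0$ with $\|u\|\le1$, the numerator is $2$-Lipschitz and has squared norm at least $\|u\|^2+(1-\|u\|)^2\ge1/2$. Normalization is $\sqrt2$-Lipschitz on such vectors. Hence $\psi$ is $3$-Lipschitz, and $\psi(\sqrt p)=\sqrt p$. By symmetry in $i$,

$$\mathbb EH^2(D_G(S),D)\le9r^2,\qquad\mathbb EH^2(D_G(S),D_G(S^i))\le9r^2/m.$$

Apply Lemma A.2 to $Z=\widetilde S$, with $D_i=D$, $w_i=1/N$ and $b_i=\beta$.

- For a synthetic entry, $e_i^2=\mathbb EH^2(D_G(S),D)\le9r^2$.
- For a real entry, $Z^{(i)}$ has the law of $S$ followed by $N-m$ draws from $D_G(S^i)$. Convexity of $H^2$ and its subadditivity over products give $e_i^2\le9Nr^2/m$.

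Thus $\bar e\le3r+(m/N)\cdot3r\sqrt{N/m}\le6r$. The error is $\lesssim N^{-1/2}+\beta+r$. Let $r\downarrow h_k$. ∎

### A.3 Proofs of Theorem 3.3 and its corollaries

We need three standard facts.

**(a) Memorization.** If $\mathcal P$ contains an atomless distribution, then $\mathcal E\ge\beta$. Indeed, the loss $\ell(\mathcal A(T),z)=\beta\mathbf 1\{z\notin T\}$ is $\beta$-stable, with training error $0$ and test error $\beta$.

**(b) Le Cam's method [21].** If $D_0,D_1\in\mathcal P$ and $d_{\rm KL}(D_0\|D_1)\le1/(2m)$, then $\mathcal E\ge d_{\rm TV}(D_0,D_1)/4$.

To see this, use the constant learner with loss $\ell_{D_0,D_1}$. Its training error is a randomized estimator, based on $S$, of its test error. The two possible test errors differ by $d_{\rm TV}(D_0,D_1)$. By Pinsker's inequality, $d_{\rm TV}(D_0^m,D_1^m)\le1/2$. So the two risks sum to at least half that difference.

**(c) Assouad's lemma [21].** Suppose $\mathcal P$ contains $(D_v)_{v\in\{\pm1\}^k}$ with

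$$d_{\rm TV}(D_v,D_{v'})\ge\sum_ja_j\mathbf 1\{v_j\ne v'_j\}.$$

Suppose also that neighboring vertices have KL divergence at most $1/(2m)$ in at least one direction. Then $\tau_m\ge\frac18\sum_ja_j$. Indeed, rounding an estimator to the nearest $D_v$ at most doubles its error. Under the uniform prior, each sign is then wrong with probability at least $1/4$.

*Proof of Theorem 3.3.* The upper bound in (3) follows from Theorem 3.2 and condition 1. Since $h_m\le h_{\lfloor m/2\rfloor}\le C_0\tau_m$, Theorem 3.1 gives $\mathcal E\gtrsim\min\{\beta N/m,\tau_m\}$. Facts (a) and (b) supply the other two terms.

Condition 2 and fact (c) give $\tau_m\gtrsim m^{-1/2}$. The lower bound in (4) follows from (3) and $\beta_NN/m\ge\beta_m$. The upper bound follows by taking $N=m$ or $N\to\infty$. Finally, (4) is $o(\beta_m+m^{-1/2})$ exactly when $\tau_m=o(\beta_m)$, again because $\tau_m\gtrsim m^{-1/2}$. ∎

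*Proof of Corollary 3.1.* Put $\Delta=\|\mu-\mu'\|$, and let $\Phi$ be the standard normal distribution function. The corresponding mixtures satisfy

$$d_{\rm KL}=\frac{\Delta^2}{2\sigma^2},\qquad H^2=2-2e^{-\Delta^2/(8\sigma^2)},\qquad d_{\rm TV}=2\Phi\Big(\frac\Delta{2\sigma}\Big)-1.$$

For unit vectors $\Delta\le2$, so $d_{\rm KL}\asymp H^2\asymp d_{\rm TV}^2\asymp\Delta^2$. Together with compactness of the sphere, this gives Assumption 3.1. Choosing $\Delta=\min\{2,\sigma/\sqrt m\}$ gives condition 2. Plugging in $\hat\mu=m^{-1}\sum_iy_ix_i$ gives $h_m^2\lesssim\min\{1,d/m\}$.

For the lower bound on $\tau_m$, set $r^2=\min\{1,\sigma^2(d-1)/(4m)\}$ and

$$\mu_v=\Big(\sqrt{1-r^2},\ \frac{rv}{\sqrt{d-1}}\Big),\qquad v\in\{\pm1\}^{d-1}.$$

Neighbors have KL divergence at most $1/(2m)$. Vertices that differ in $j$ signs are at distance $2r\sqrt{j/(d-1)}\ge2rj/(d-1)$. Fact (c) gives $\tau_m\gtrsim r$. Thus the class is regular, with constants independent of $d$, and $\tau_m\asymp\min\{1,\sqrt{d/m}\}$.

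Finally, $\ell_{D_\mu,D_{\mu'}}$ is the 0–1 loss of $x\mapsto\operatorname{sign}\langle\mu'-\mu,x\rangle$, with ties broken by a fair coin. So the learners of Appendix A.1 are randomized linear classifiers. ∎

*Proof of Corollary 3.2.* Likelihood ratios are at most $4$, and the Arzelà–Ascoli theorem gives total boundedness. We use the classical result that the minimax $L^1$ risk and root mean square $L^2$ risk of this class are both of order $m^{-s/(2s+d)}$ (see [22]). Since the densities are at least $1/2$, it follows that $\tau_m\asymp h_m\asymp m^{-s/(2s+d)}$.

For condition 2, take the densities $1$ and $1+c\varphi/\sqrt m$. Here $\varphi\ne0$ is smooth with mean zero, and $c$ is small. Theorem 3.3 now applies. ∎

### A.4 Proof of Theorem 3.4

An integral comparison gives $\sum_{j:p_j<t}p_j\asymp t^b$ for $0<t\le1$. Also,

$$d_{\rm TV}(D_v,D_{v'})=\frac12\sum_{j:v_j\ne v'_j}p_j,\qquad d_{\rm KL}(D_v\|D_{v'})=\frac{\log3}2\sum_{j:v_j\ne v'_j}p_j.$$

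**Lower bound.** The class is totally bounded and has likelihood ratios at most $3$, so Assumption 3.1 holds. Among the intervals with $p_j<1/(2m)$, choose finitely many that carry at least half of their total mass. Varying their signs in fact (c) gives $\tau_m\gtrsim m^{-b}$. Now apply (2) and fact (a).

**Generator.** Call $I_j$ a *head* interval if $p_j\ge24\log m/m$. There are at most $m$ of these. The other intervals form the *tail*, whose mass $\theta$ satisfies $\theta\asymp\theta_m$.

Estimate each head sign by majority vote. The generator does the following.

- With probability $1-\theta$, draw $x$ uniformly from the head. Give it the estimated sign, flipped with probability $1/4$.
- With probability $\theta$, copy a uniformly chosen real tail example. If there is none, output a fixed point.

By Chernoff's method, a given head vote is wrong or tied with probability at most

$$\big(1-p_j+p_j\sqrt3/2\big)^m\le e^{-mp_j/8}\le m^{-3}.$$

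There is no real tail example with probability $(1-\theta)^m\lesssim m^{-2}$.

Consider the ideal generator that uses the true head signs, and draws fresh tail examples if there are none to copy. The two augmented samples can be coupled to agree with probability $1-O(m^{-2})$. It suffices to analyze the ideal one.

**Upper bound.** Condition on the head or tail type of all $N$ entries and on the copied indices. The underlying points are now independent, each with law $D(\cdot\mid\text{head})$ or $D(\cdot\mid\text{tail})$. So (8) applies. Its last term is $|\hat\theta-\theta|$, where $N\hat\theta\sim\operatorname{Bin}(N,\theta)$, and has mean at most $N^{-1/2}$.

Let $R\sim\operatorname{Bin}(m,\theta)$ and $C\sim\operatorname{Bin}(N-m,\theta)$ count the real and synthetic tail entries. They are independent. Given $R\ge1$ and $C$, the squared tail multiplicities have expected sum at most $(R+C)^2/R+C$. All other multiplicities equal $1$. Moreover,

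$$\mathbb E\big[R^{-1}\mathbf 1\{R\ge1\}\big]\le\mathbb E\frac2{R+1}\le\frac2{m\theta},\qquad\mathbb EC^2\le N^2\theta^2+N\theta.$$

Hence $\mathbb EV\lesssim1/N+\theta/m$. Substituting in (8) proves the upper bound, and the $O(m^{-2})$ coupling error is absorbed.

**Optimal size.** For $\beta_N=N^{-\alpha}$ and $N=m^{1+b+o(1)}$, the upper bound is $m^{-\alpha(1+b)+o(1)}$. For general $N=t\,m^{1+b}$, the lower bound reads

$$\mathcal E\gtrsim m^{-\alpha(1+b)}\Big(t^{-\alpha}+\min\big\{t^{1-\alpha},\,m^{\alpha(1+b)-b}\big\}\Big).$$

Since $\alpha(1+b)>b$, the factor in parentheses is at least $1$. It is $m^{o(1)}$ only when $|\log t|=o(\log m)$. ∎

### A.5 Proof of Theorem 3.5

**The class cannot be learned.** Let $\nu$ be uniform on a uniformly random $K$-subset $A$ of $\{1,\dots,K^2\}$. Let $F$ be the set of tokens seen in $S$. The total length of $S$ is almost surely finite, and its law does not depend on $K$. So $\mathbb P(|F|\le\sqrt K)\to1$ as $K\to\infty$.

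Consider the documents whose first token lies in $A\setminus F$. They have $D_\nu$-probability $1-|F|/K$. Given $S$, each unseen token belongs to $A$ with probability at most $1/K$. Every estimator therefore assigns these documents expected mass at most $1/K$. Letting $K\to\infty$ gives $\tau_m=1$.

**Generator.** Let $J$ be the largest level in $S$. Call the first document of that level the *source*, and cut it into $2^{4^J}$ blocks of length $n_{J-1}$.

To generate an example, draw a level $j$ with probability $2^{-j}$ and a uniform block. If $j<J$, output the first $n_j$ tokens of that block. Otherwise, output a fixed document $z_0$.

**Upper bound.** We have $\mathbb P(2^J<\sqrt m)\le(1-m^{-1/2})^m\le e^{-\sqrt m}$. Outside this event there are at least $2^m$ blocks. So some block is chosen twice with probability at most

$$e^{-\sqrt m}+N^22^{-m}\lesssim1/m.$$

Condition on all $N$ drawn levels and all block indices, and suppose that no block is repeated. For the analysis, replace the source by $z_0$. This changes *Gen-error* by at most $2\beta+1/N$.

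The $N$ documents are now independent, since no token position is used twice. Each is either the constant $z_0$ or has the law of $D_\nu$ conditioned on its drawn level. Thus (8) applies with $V=1/N$.

The last term of (8) is at most the sum of two quantities.

- The first is the total variation distance between the empirical and true level distributions. The $N$ drawn levels are i.i.d., so its mean is at most $\sum_j\sqrt{2^{-j}/N}\lesssim N^{-1/2}$.
- The second is the fraction of entries set to $z_0$. For a fresh level $j$, exchangeability gives $\mathbb P(j\ge J)=2\,\mathbb P(j>J)\le2/(m+1)$. So this fraction has mean at most $1/N+2/(m+1)$.

Adding the contributions gives $\mathbb E|\textit{Gen-error}|\lesssim\beta+N^{-1/2}+1/m$. For the last claim, take $N=\lceil m^{\max\{2,1/\alpha\}}\rceil$, which is at most $2^{m/4}$ for large $m$. ∎
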